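# The Cost of Certifying Sparse Variational Inference in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse variational approximation to Gaussian process regression is typically accurate once the trace $t$ of its residual covariance is small. The usual computable bound confirms this only when $t$ is of order $1/N$. We determine, up to logarithms, the cost of confirming it sooner. For any kernel and inducing variables with $t=O(1)$, any outputs with $\|\mathbf y\|^2=O(N)$ and any fixed $\epsilon\le1$, a randomized test distinguishes a KL-divergence below $\epsilon/10$ from one above $\epsilon$ using $O(N^{4/3}\log^2N)$ further kernel evaluations. Among methods that see the inputs only through the kernel matrix, the exponent $4/3$ is optimal in the worst case, even if entries are chosen adaptively. Deterministic methods of this kind need order $N^2$ evaluations.

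## 1. Introduction

The variational method of Titsias (2009) summarizes $N$ observations with $M$ inducing variables. Burt et al. (2018) obtained rates for its KL-divergence to the posterior by comparing the evidence lower bound (ELBO) with the upper bound of Titsias (2014). Their bound can be evaluated on any data set and has order $Nt$. When the outputs come from the model, the expected divergence only has order $t$ (Burt et al., 2019). A practitioner cannot assume that the model is correct. Between $t\approx1/N$ and $t\approx1$, the approximation may therefore be accurate while the bound gives no evidence of it. For Matérn kernels, crossing this range squares the number of inducing variables.

We ask how much work it takes to *verify* an approximation on the data at hand. We reduce this question to estimating the sum of the entries of a positive semidefinite matrix. Sampling $q$ entries gives error of order $q^{-1/2}$, which leads to quadratic cost. We show that, up to logarithms and a constant relative error, the attainable rate is $q^{-3/4}$, and that no adaptive method has a better exponent. The estimator also applies to the maximum mean discrepancy of any bounded kernel.

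## 2. Bounds on the KL-Divergence

Consider regression with a centered Gaussian process prior, Gaussian noise and fixed hyperparameters. We rescale the kernel and outputs so that the noise variance is one, which leaves the divergence unchanged. Take any $M\le N$ inducing variables, possibly chosen after seeing $\mathbf y$, and write

$$\mathbf Q=\mathbf K_{u,f}^T\mathbf K_{u,u}^{-1}\mathbf K_{u,f},\qquad \mathbf R=\mathbf K_{f,f}-\mathbf Q\succeq0,\qquad t=\operatorname{tr}\mathbf R .$$

The divergence from the optimal variational approximation to the posterior equals the gap between the log marginal likelihood and the ELBO (Matthews et al., 2016):

$$\mathrm{KL}=\log\mathcal N(\mathbf y;0,\mathbf K_{f,f}+\mathbf I)-\log\mathcal N(\mathbf y;0,\mathbf Q+\mathbf I)+t/2. \tag{1}$$

Let $\boldsymbol\alpha=(\mathbf Q+\mathbf I)^{-1}\mathbf y$ and $\mathbf H=\mathbf Q(\mathbf Q+\mathbf I)^{-1}$. With $\circ$ denoting the entrywise product, define

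$$\mathbf S=\tfrac12\left(\boldsymbol\alpha\boldsymbol\alpha^T+\mathbf H+\tfrac12\mathbf R\right)\circ\mathbf R,\qquad s=\sum_{i,j}S_{ij},\qquad W=\sum_i\sqrt{S_{ii}}. \tag{2}$$

**Lemma 1** *The matrix $\mathbf S$ is positive semidefinite, and*

$$\frac{s}{1+2\sqrt s}\le\frac{s}{1+\|\mathbf R\|}\le \mathrm{KL}\le s\le W^2\le U:=\frac t2\Big(\|\mathbf y\|^2+M+\frac t2\Big). \tag{3}$$

Appendix A contains the proof. When the divergence is small, $s$ determines it to first order. After $O(NM^2)$ preprocessing, each entry of $\mathbf S$ costs one kernel evaluation and $O(M)$ arithmetic. The bound $U$ is close to that of Burt et al. (2018, Lemma 1) for small $t$.

## 3. Kernel Evaluations and the Optimal Cost of Certification

An algorithm is given the quantities already needed for the ELBO: $\mathbf y$, $\mathbf K_{u,u}$, $\mathbf K_{u,f}$ and the diagonal of $\mathbf K_{f,f}$. It may then evaluate further entries of $\mathbf K_{f,f}$, choosing each in light of earlier ones. We call it an *$(\epsilon,\delta)$-certifier* if, with probability at least $1-\delta$, it accepts when $\mathrm{KL}\le\epsilon/10$ and rejects when $\mathrm{KL}\ge\epsilon$. The probability is only over the algorithm's own randomness. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

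**Theorem 2** *Let $0<\epsilon\le1$.*

*(a) For $0<\delta\le1/3$ there is an $(\epsilon,\delta)$-certifier, valid for every kernel, data set and choice of inducing variables, that makes*

$$O\big(\kappa^{4/3}\log^2\kappa\,\log(1/\delta)\big),\qquad \kappa=2+U/\epsilon,$$

*kernel evaluations. It uses $O(NM^2)$ arithmetic operations, plus $O(M)$ per evaluation.*

*(b) Let $N$ be even and sufficiently large, and let $64\epsilon/N\le t\le\epsilon/30$. Consider problems with the squared exponential kernel on $\mathbb R^N$, one inducing point, outputs in $\{\pm1\}$ and residual trace $t$. On these problems, every $(\epsilon,1/3)$-certifier makes at least*

$$c\,(Nt/\epsilon)^{4/3}/\log^2N$$

*evaluations in the worst case. Every deterministic certifier makes at least $cN^2t/\epsilon$.*

In (b), $\kappa$ has order $Nt/\epsilon$, so the randomized bounds agree up to powers of $\log N$ over the whole range. At $t=\epsilon/30$ the randomized cost is $N^{4/3}$ up to logarithms, and the deterministic cost has order $N^2$. Part (b) does not restrict algorithms that use the coordinates of the inputs, such as fast multipole or sketching methods.

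### 3.1. Connection to Earlier Certificates

The gap between the bound of Titsias (2014) and the ELBO is

$$\tfrac t2+\tfrac12\mathbf y^T\big[(\mathbf Q+\mathbf I)^{-1}-(\mathbf Q+(1+t)\mathbf I)^{-1}\big]\mathbf y .$$

Suppose $\mathbf y$ comes from the model and the inducing variables do not depend on it. The null space of $\mathbf Q$ then contributes at least $(N-M)t/(2+2t)$ to the expected gap. For $M\le N/2$, making this gap at most $\epsilon$ requires $t=O(\epsilon/N)$.

Sharper certificates use the largest eigenvalue of $\mathbf R$ (Burt et al., 2019, 2020) or conjugate gradients (Kim and Teh, 2018; Artemev et al., 2021). For a general kernel these are computed from all $N^2$ entries. Bartels et al. (2023) bound the marginal likelihood from a subset of the data, under assumptions on how the data were generated. Theorem 2(a) makes no such assumption.

### 3.2. An Example: Matérn Kernels

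**Corollary 3** *Suppose the inputs are i.i.d., the kernel is bounded, and its Mercer eigenvalues satisfy $\sum_{m>M}\lambda_m=O(M^{-p})$ with $1<p<3$. Let $\mathbf y$ come from the model, and use $M\le N$ eigenfunction features of the input distribution with $M/N^{1/p}\to\infty$. Fix $\epsilon$ and take $\delta=1/N$. With probability tending to one, the certifier of Theorem 2(a) accepts after $o(NM)$ evaluations.*

**Proof** Burt et al. (2019) show that $\mathbb E\,\mathrm{KL}\le\mathbb E\,t=N\sum_{m>M}\lambda_m$, which tends to zero here. Also $\mathbb E\|\mathbf y\|^2=O(N)$. Hence $\mathrm{KL}\le\epsilon/10$ and $\kappa\le N$ with probability tending to one. Finally, $N^{4/3}\log^3N=o(NM)$. ∎

Certification then takes fewer evaluations than $\mathbf K_{u,f}$ has entries. The model assumption only predicts acceptance, and the test remains valid when it fails.

For a Matérn-$\nu$ kernel and uniform inputs on a $D$-dimensional cube, the tail has exact order $M^{-2\nu/D}$ (Widom, 1963). With $\nu=5/2$ and $D=3$, slightly more than $N^{3/5}$ features are certified. Making $\mathbb E\,t=O(1/N)$ would take order $N^{6/5}$ features, more than there are observations.

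## 4. Bounds on the Sum of a Positive Semidefinite Matrix

Theorem 2 follows from the two results below, proved in Appendices B and C. Appendix D gives the deduction.

**Theorem 4** *Let $\mathbf S$ be any positive semidefinite matrix with known diagonal, define $s$ and $W$ as in (2), and let $q\ge4$ be a power of four. There is an unbiased estimator $\hat s$ of $s$ that reads $O(q\log q)$ entries, uses $O(N+q\log q)$ operations, and satisfies*

$$\operatorname{Var}\hat s\le C\left(\frac{W^4\log q}{q^{3/2}}+\frac{sW^2\log^2q}{q}\right). \tag{4}$$

To see where the exponent comes from, view $s/W^2$ as the squared norm of the mean of a random unit vector. We draw $q$ vectors and halve the list repeatedly until $\sqrt q$ remain, balancing each halving within small blocks. This can inflate the squared norm by about $q^{-1/2}$. However, nearly all of the inflation comes from pairs in the same block, whose inner products have already been read. Subtracting it leaves an error of about $q^{-3/4}$.

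**Theorem 5** *Let $N$ be sufficiently large and $8\le\kappa\le N/4$. Suppose an algorithm adaptively reads at most $q$ entries of an $N\times N$ positive semidefinite matrix with unit diagonal. Suppose that, with probability at least $2/3$, it accepts when the entry sum is at most $3N$ and rejects when the sum is at least $N^2/\kappa$. Then $q\ge c\kappa^{4/3}/\log^2N$. If the algorithm is deterministic, then $q\ge N\kappa/32$.*

The hard instance adds a constant of order $1/\kappa$ to a random Gram matrix of rank about $m$. Averaging detects it after about $\kappa^2/m$ entries, and a rank test after about $m^2$. These costs meet at $\kappa^{4/3}$. The proof shows that no adaptive strategy does much better.

### 4.1. Connection to Kernel Thinning

Our halving step is the self-balancing walk of Alweiss et al. (2021), applied to kernels by Dwivedi and Mackey (2024). The arrangement of blocks is the Compress scheme of Shetty et al. (2022). What we add is the bias correction, its dimension-free variance bound and the matching lower bound. Wishart matrices observed on a fixed graph were studied by Brennan et al. (2021). In Theorem 5 the graph depends on the matrix.

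For two samples of size $N$ and a kernel bounded by one, the squared empirical maximum mean discrepancy (Gretton et al., 2012) is an entry sum $s$ with $W\le2$. Its expectation is at most $2/N$ when the two distributions agree. Theorem 4 computes it within $s/4+1/N$, with probability at least $3/4$, from $O(N^{4/3}\log^2N)$ evaluations. The general guarantee for incomplete U-statistics reaches this accuracy only at quadratic cost. The near-linear guarantees of Domingo-Enrich et al. (2023) need conditions on the kernel and the distributions.

## References

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

A. Artemev, D. R. Burt, and M. van der Wilk. Tighter bounds on the log marginal likelihood of Gaussian process regression using conjugate gradients. In *ICML*, 2021.

S. Bartels, K. Stensbo-Smidt, P. Moreno-Muñoz, W. Boomsma, J. Frellsen, and S. Hauberg. Adaptive Cholesky Gaussian processes. In *AISTATS*, 2023.

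M. Brennan, G. Bresler, and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv preprint, 2021.

D. R. Burt, C. E. Rasmussen, and M. van der Wilk. Explicit rates of convergence for sparse variational inference in Gaussian process regression. In *Symposium on Advances in Approximate Bayesian Inference*, 2018.

D. R. Burt, C. E. Rasmussen, and M. van der Wilk. Rates of convergence for sparse variational Gaussian process regression. In *ICML*, 2019.

D. R. Burt, C. E. Rasmussen, and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 21, 2020.

C. Domingo-Enrich, R. Dwivedi, and L. Mackey. Compress then test: powerful kernel testing in near-linear time. In *AISTATS*, 2023.

R. Dwivedi and L. Mackey. Kernel thinning. *JMLR*, 25, 2024.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

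A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.

H. Kim and Y. W. Teh. Scaling up the Automatic Statistician: scalable structure discovery using Gaussian processes. In *AISTATS*, 2018.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

A. G. de G. Matthews, J. Hensman, R. Turner, and Z. Ghahramani. On sparse variational methods and the Kullback-Leibler divergence between stochastic processes. In *AISTATS*, 2016.

A. Shetty, R. Dwivedi, and L. Mackey. Distribution compression in near-linear time. In *ICLR*, 2022.

M. K. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In *AISTATS*, 2009.

M. K. Titsias. Variational inference for Gaussian and determinantal point processes. In *NIPS Workshop on Advances in Variational Inference*, 2014.

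H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the AMS*, 109, 1963.

## Appendix A. Proof of Lemma 1

The Schur product theorem gives $\mathbf S\succeq0$. Hence $|S_{ij}|\le\sqrt{S_{ii}S_{jj}}$ and $s\le W^2$. Cauchy–Schwarz gives $W^2\le U$, since $\|\boldsymbol\alpha\|\le\|\mathbf y\|$ and $\operatorname{tr}\mathbf H\le M$.

Put $\psi=\boldsymbol\alpha^T\mathbf R\boldsymbol\alpha$, $h=\operatorname{tr}(\mathbf{HR})$ and $r=\|\mathbf R\|$. Then

$$2s=\psi+h+\tfrac12\|\mathbf R\|_F^2, \tag{5}$$

so $r\le2\sqrt s$. Let $\mathbf B=(\mathbf Q+\mathbf I)^{-1/2}\mathbf R(\mathbf Q+\mathbf I)^{-1/2}$ and $\mathbf a=(\mathbf Q+\mathbf I)^{-1/2}\mathbf y$. We have $\|\mathbf B\|\le r$, $\operatorname{tr}\mathbf B=t-h$ and $\mathbf a^T\mathbf{Ba}=\psi$. By (1),

$$2\,\mathrm{KL}=h+\big[\operatorname{tr}\mathbf B-\log\det(\mathbf I+\mathbf B)\big]+\mathbf a^T\mathbf B(\mathbf I+\mathbf B)^{-1}\mathbf a .$$

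For $0\le x\le r$ we have $x^2/(2+2r)\le x-\log(1+x)\le x^2/2$. Therefore

$$h+\frac{\psi+\frac12\|\mathbf B\|_F^2}{1+r}\le2\,\mathrm{KL}\le h+\psi+\tfrac12\|\mathbf B\|_F^2\le2s .$$

The matrix $\mathbf B$ has the same spectrum as $\mathbf R-\mathbf R^{1/2}\mathbf H\mathbf R^{1/2}$, so $\|\mathbf B\|_F^2\ge\|\mathbf R\|_F^2-2rh$. The left side is thus at least $2s/(1+r)$. ∎

## Appendix B. Proof of Theorem 4

We begin with the balancing step. Set $\lambda=6\log q$. Given vectors $v_1,\dots,v_n$ of norm at most one, with $n\le\sqrt q$, let $w_0=0$ and $w_k=w_{k-1}+\varsigma_kv_k$. The random sign $\varsigma_k$ has conditional mean $-\langle w_{k-1},v_k\rangle/\lambda$, clipped to $[-1,1]$.

**Lemma 6** *The vector $w_n$ has a symmetric distribution, $\mathbb E\|w_n\|^2\le n$, and $\mathbb E\,w_nw_n^T\preceq3\lambda\mathbf I$.*

**Proof** The rule is invariant under reversing all signs, which gives symmetry. Also $\mathbb E[\varsigma_k\langle w_{k-1},v_k\rangle]\le0$, so each step adds at most one to the expected squared norm.

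Let $O_k$ be the event that the first $k$ steps use no clipping. We claim that

$$\mathbb E\big[1_{O_k}e^{\langle z,w_k\rangle}\big]\le e^{\lambda\|z\|^2/2}\quad\text{for all }z. \tag{6}$$

Put $z'=z-\langle z,v_k\rangle v_k/\lambda$. Hoeffding's lemma bounds the left side by

$$e^{\langle z,v_k\rangle^2/2}\,\mathbb E\big[1_{O_{k-1}}e^{\langle z',w_{k-1}\rangle}\big].$$

Since $\lambda\ge1$, we have $\lambda\|z'\|^2\le\lambda\|z\|^2-\langle z,v_k\rangle^2$, and (6) follows by induction.

Taking $z=\pm v_{k+1}$ shows that the first clipping occurs at any given step with probability at most $2e^{-\lambda/2}=2q^{-3}$. For a unit vector $z$, use $x^2\le\lambda\cosh(x\sqrt{2/\lambda})$ and (6) on $O_n$, and $\|w_n\|\le n$ elsewhere. This gives $\mathbb E\langle z,w_n\rangle^2\le e\lambda+2n^3q^{-3}\le3\lambda$. ∎

**The estimator.** If $W=0$, return zero. Otherwise write $S_{ij}=\langle\xi_i,\xi_j\rangle$. Let $u$ equal $\xi_i/\|\xi_i\|$ with probability $\|\xi_i\|/W$. Its mean $\mu$ satisfies $W^2\|\mu\|^2=s$, and an inner product between two draws costs one entry of $\mathbf S$.

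Write $q=4^L$ and $n_j=q/2^j$. Begin with a list of $q$ independent draws. At stage $j=1,\dots,L$:

1. Divide the list into blocks of size $2^j$, and divide each block into pairs $(u,u')$.
2. Independently in each block $b$, run the walk on the vectors $(u-u')/2$. Denote its endpoint by $w_{j,b}$.
3. Keep $u$ from each pair with sign $+1$, and $u'$ from each pair with sign $-1$.

Let $\mu_j$ be the average of the $n_j$ vectors remaining after stage $j$, so that $\mu_j=\mu_{j-1}+n_j^{-1}\sum_bw_{j,b}$. Set

$$T=\|\mu_L\|^2-\sum_{j=1}^L\frac1{n_j^2}\sum_b\|w_{j,b}\|^2,\qquad \hat s=W^2\,\frac{qT-1}{q-1}. \tag{7}$$

Each stage uses only inner products within blocks, at most $2q$ in total. Computing $\|\mu_L\|^2$ takes $n_L^2=q$ more. The initial draws take $O(N+q)$ operations by the alias method. This proves the cost bounds.

**Mean and variance.** Expanding the squares gives $T=\|\mu_0\|^2+\sum_jX_j$, where

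$$X_j=\frac2{n_j}\sum_b\langle\mu_{j-1},w_{j,b}\rangle+\frac1{n_j^2}\sum_{b\ne b'}\langle w_{j,b},w_{j,b'}\rangle .$$

Condition on the history before stage $j$. The endpoints are independent and centered, so the two sums are centered and uncorrelated. There are $2n_j^2/q$ blocks. By Lemma 6 their covariances satisfy $\Sigma_b\preceq3\lambda\mathbf I$ and $\sum_b\operatorname{tr}\Sigma_b\le n_j$. The conditional second moment of $X_j$ is therefore

$$\frac4{n_j^2}\sum_b\mu_{j-1}^T\Sigma_b\mu_{j-1}+\frac2{n_j^4}\sum_{b\ne b'}\operatorname{tr}(\Sigma_b\Sigma_{b'})\le\frac{24\lambda\|\mu_{j-1}\|^2}{q}+\frac{12\lambda}{qn_j}.$$

The same trace bound gives

$$\mathbb E\|\mu_{j-1}\|^2\le\|\mu\|^2+\sum_{i=0}^{j-1}\frac1{n_i}\le\|\mu\|^2+\frac1{n_j}.$$

The $X_j$ are martingale differences and $\sum_jn_j^{-1}\le2/\sqrt q$. Hence

$$\operatorname{Var}\sum_jX_j\le\frac{24\lambda L\|\mu\|^2}q+\frac{72\lambda}{q^{3/2}}. \tag{8}$$

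Finally, $(q\|\mu_0\|^2-1)/(q-1)$ is the average inner product over distinct pairs of initial draws. This U-statistic has mean $\|\mu\|^2$ and variance at most $4\|\mu\|^2/q+2/(q(q-1))$. It is uncorrelated with the $X_j$. Together with (7) and (8), this proves unbiasedness and (4). ∎

## Appendix C. Proof of Theorem 5

We regard the off-diagonal entries read as the edges of a graph on $\{1,\dots,N\}$.

Suppose first that the algorithm is deterministic and $q<N\kappa/32$. Run it on the identity, which it accepts. At least $N/2$ vertices have degree at most $4q/N$, and these can be properly colored with at most $4q/N+1\le\kappa/4$ colors. Give vertices of the same color the same unit vector, and make all other pairs orthogonal. The resulting Gram matrix agrees with the identity on every entry read. Its sum is at least $(N/2)^2/(\kappa/4)=N^2/\kappa$, a contradiction.

For the randomized bound, clearly $q\ge1$. Suppose that $q\le c\kappa^{4/3}/\log^2N$ with $c$ sufficiently small. Terms $o(1)$ below are uniform in the algorithm, $q$ and $\kappa$ as $N\to\infty$.

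### C.1. The two distributions

Set

$$d=\lceil\sqrt{2q}\,\rceil,\qquad m=\lceil C_0d\log N\rceil,\qquad\ell=\lceil\log_2N\rceil,\qquad\theta=5/(2\kappa).$$

Call $N$ vectors in $\mathbb R^m$ *well spread* if the Gram matrix of any $2d$ or fewer has its eigenvalues in $[3/4,5/4]$. For a large absolute constant $C_0$, independent $\mathcal N(0,\mathbf I/m)$ vectors are well spread with probability $1-o(1)$ (Foucart and Rauhut, 2013, Theorem 9.2). The squared norm of their sum is also at most $2N$ with probability $1-o(1)$. Fix vectors $v_1,\dots,v_N$ with both properties.

Let $g_1,\dots,g_N$ be independent $\mathcal N(0,\mathbf I/m)$ vectors. Independently, let $Z=(\Xi+\Xi^T)/(6\sqrt m)$, where $\Xi$ is an $m\times m$ standard Gaussian matrix. The pair $\omega=(g,Z)$ has density

$$\varphi(\omega)\propto\exp\Big(-\frac m2\sum_i\|g_i\|^2-\frac{9m}2\|Z\|_F^2\Big).$$

For real $x$, let $\mathbf C_x(\omega)$ have unit diagonal and off-diagonal entries

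$$\tfrac15\big(\langle g_i,g_k\rangle+v_i^T(\mathbf I+Z)v_k+x\big). \tag{9}$$

With probability $1-o(1)$, the $g_i$ have both properties above and $\|Z\|\le1$. Then, for $x\in\{0,2\theta\}$, formula (9) used at all pairs gives a positive semidefinite matrix with diagonal at most one. So $\mathbf C_0$ and $\mathbf C_{2\theta}$ are positive semidefinite. The sum of $\mathbf C_0$ is at most $(2N+4N)/5+N\le3N$, and that of $\mathbf C_{2\theta}$ is at least $2\theta N^2/5=N^2/\kappa$.

Stop the algorithm after $q$ entries on every input. Fixing its random seed suitably, we obtain a deterministic algorithm with

$$\Pr(\text{reject }\mathbf C_0)+\Pr(\text{accept }\mathbf C_{2\theta})\le2/3+o(1). \tag{10}$$

Let $G(\omega)$ be the graph it reads on the *midpoint* matrix $\mathbf C_\theta(\omega)$. We will compare this run with runs on each of the two distributions. The following observation handles adaptivity.

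**Lemma 7** *For each graph $G$, let $T_G$ be a bijection of the sample space preserving Lebesgue measure. Put $T\omega=T_{G(\omega)}\omega$ and $J=\varphi(T\omega)/\varphi(\omega)$. Let $F$ be a fixed matrix-valued function. Suppose that, on an event $\mathcal E$, the matrices $F(T\omega)$ and $\mathbf C_\theta(\omega)$ agree on the edges of $G(\omega)$. Then on $\mathcal E$ the algorithm has the same run on both matrices, and*

$$\mathbb E[1_{\mathcal E}J]=\Pr(T\mathcal E)\le1 .$$

**Proof** The runs agree by induction on the entries read. Thus $T\omega$ determines $G(\omega)$, and then $\omega$, so $T$ is injective on $\mathcal E$. Change variables separately for each graph and sum. ∎

### C.2. Moving one vector at a time

Fix a graph with at most $q$ edges. Write $\partial i$ for the neighbors of $i$ and $d_i$ for its degree. Call $i$ *light* if $1\le d_i\le d$ and *heavy* if $d_i>d$. There are at most $2q/d\le d$ heavy vertices.

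Suppose the $g_i$ are well spread. For light $i$, project $g_i$ onto the span of its neighbors:

$$g_i=\sum_{k\in\partial i}\Lambda_{ik}g_k+n_i,\qquad n_i\perp g_k\quad(k\in\partial i).$$

Set $\Lambda_{ik}=0$ for $k\notin\partial i$. For a set $A$ of light vertices, define $\Gamma_A:\mathbb R^m\oplus\mathbb R^A\to\mathbb R^A$ by

$$\Gamma_A(u,b)_i=\sum_{k\notin A}\Lambda_{ik}\langle g_k,u\rangle+\sum_{k\in A}\Lambda_{ik}b_k .$$

Taking maxima over nonempty sets of light vertices, or zero if there are none, put

$$\gamma=\max_{|A|\le d}\|\Gamma_A\|,\qquad\beta=\max_A\max_{a,b\in\{\pm1\}^A}\frac1{|A|}\sum_{i,k\in A}a_i\sqrt{d/d_i}\,\Lambda_{ik}b_k .$$

Now fix a light set $A$ and numbers $E_{ik}$ for $i\in A$ and $k\in\partial i$, with all other entries zero. These numbers may depend on the $g_k$ with $k\notin A$. Let $e_i$ be the Euclidean norm of row $i$. Call $E$ *admissible* if the sum of $e_i^2$ over any $d$ vertices is at most $1/64$.

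The *move* defined by $E$ visits $A$ in decreasing order of $e_i\sqrt{d_i/d}$, breaking ties by index. At $i$, let $h_k$ be the current vector of neighbor $k$. Add to $g_i$ the minimum-norm solution $\Delta_i$ of

$$\langle\Delta_i,h_k\rangle=E_{ik}\qquad(k\in\partial i),$$

taking $\Delta_i=0$ if the $h_k$ are linearly dependent. Each step translates one vector by a function of the others. The move is therefore a bijection preserving Lebesgue measure.

**Lemma 8** *Suppose the $g_i$ are well spread and $E$ is admissible. The move adds $E_{ik}+E_{ki}$ to $\langle g_i,g_k\rangle$ on every edge. Its density ratio $J$ satisfies*

$$\Big|\frac{\log J}m+\sum_{i,k}\Lambda_{ik}E_{ik}\Big|\le18(1+\gamma)\|E\|_F^2+16\ell\beta\Big(\max_ie_i\Big)\sum_ie_i\sqrt{d_i/d}. \tag{11}$$

*If $|A|\le d$, the last term can be replaced by $2\ell\gamma\|E\|_F^2$.*

**Proof** Suppose inductively that $\|\Delta_k\|\le2e_k$ at earlier steps. Admissibility shows that the matrix of neighbors of $i$ has changed by at most $1/4$ in Frobenius norm. Its least singular value is thus at least $\sqrt{3/4}-1/4\ge1/2$. The equations are therefore solved exactly, which proves the first claim, and

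$$\Delta_i=\sum_{k\in\partial i}f_{ik}h_k,\qquad\|\Delta_i\|\le2e_i,\qquad\sum_kf_{ik}^2\le16e_i^2 .$$

Write $k\prec i$ if $k\in A$ is visited before $i$, so that $h_k=g_k+1_{k\prec i}\Delta_k$. Substituting the projection of $g_i$ gives

$$\sum_i\langle g_i,\Delta_i\rangle=\sum_{i,k}\Lambda_{ik}E_{ik}-X+\sum_{k\prec i}f_{ik}\langle n_i,\Delta_k\rangle,\qquad X=\sum_{k\prec i}\Lambda_{ik}\langle\Delta_i,\Delta_k\rangle. \tag{12}$$

For any light set $A'$ of size at most $d$,

$$(\langle g_i-n_i,u\rangle)_{i\in A'}=\Gamma_{A'}\big(u,(\langle g_k,u\rangle)_{k\in A'}\big).$$

Hence the matrix with rows $n_i$, $i\in A'$, has norm at most $2(1+\gamma)$. Apply this to the light neighbors of each $k\in A$, and use Cauchy–Schwarz. The sum involving $f$ in (12) is then at most $16(1+\gamma)\|E\|_F^2$ in absolute value. Since

$$-\frac{\log J}{m}=\sum_i\Big(\langle g_i,\Delta_i\rangle+\tfrac12\|\Delta_i\|^2\Big),$$

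the left side of (11) is at most $18(1+\gamma)\|E\|_F^2+|X|$.

To bound $X$, number $A$ from zero in visiting order. Group the pairs $k\prec i$ by the highest binary digit at which their positions differ. Each of the at most $\ell$ digits gives a collection of rectangles $I\times I'$, where $I$ precedes $I'$ and $|I'|\le|I|$. The intervals belonging to one digit are disjoint.

If $|A|\le d$, the restriction of $\Lambda$ to $A\times A$ has norm at most $\gamma$. A rectangle then contributes at most $\frac\gamma2\sum_{i\in I\cup I'}\|\Delta_i\|^2$, so $|X|\le2\ell\gamma\|E\|_F^2$.

For general $A$ we use Grothendieck's inequality: replacing products of signs in a real bilinear form by inner products of vectors in the unit ball increases its maximum by a factor less than two (Krivine, 1979). Applied on $I\cup I'$, it bounds the contribution of a rectangle by

$$2\beta\cdot2|I|\cdot\max_{i\in I'}\big(2e_i\sqrt{d_i/d}\big)\cdot\max_k2e_k\le16\beta\Big(\max_ke_k\Big)\sum_{k\in I}e_k\sqrt{d_k/d}.$$

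The inequality uses the visiting order. Summing over rectangles and digits proves (11). ∎

### C.3. Bounds for the adaptively chosen graph

The next step bounds $\gamma$ and $\beta$ for $G(\omega)$. If either were large, some move from a small fixed family would have a very large density ratio, which Lemma 7 makes unlikely.

**Lemma 9** *With probability $1-o(1)$, the $g_i$ are well spread and $\gamma,\beta\le C\ell$.*

**Proof** We work on the event that the $g_i$ are well spread. Let $\rho=c_1/\ell$, for a sufficiently small absolute constant $c_1$.

*Bound on $\gamma$.* Fix a set $A$ with $|A|\le d$. Fix $a$ and $(u,b)$ in $1/4$-nets of the unit spheres of $\mathbb R^A$ and $\mathbb R^m\oplus\mathbb R^A$. The nets can be chosen so that there are at most $(N+1)^d9^{m+2d}\le e^{Cm}$ choices in total. On the event that $A$ is light, use the move with

$$E_{ik}=-\rho a_i\langle g_k,u\rangle\quad(k\notin A),\qquad E_{ik}=-\rho a_ib_k\quad(k\in A)$$

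for $i\in A$ and $k\in\partial i$. Here $\|E\|_F^2\le2\rho^2$, so $E$ is admissible.

These formulas involve only fixed parameters and vectors that do not move. We can therefore define $F$ by subtracting the prescribed changes from $\mathbf C_\theta$ at every pair, without knowing the graph. Lemma 7 applies. By Markov's inequality and a union bound, with probability $1-o(1)$ all applicable moves have $\log J\le Cm$.

Choose $A$ attaining $\gamma$, and net points with $a^T\Gamma_A(u,b)\ge\gamma/2$. The last assertion of Lemma 8 gives

$$\rho\gamma/2\le C+C\ell(1+\gamma)\rho^2 .$$

For small $c_1$, this implies $\gamma\le C\ell$.

*Bound on $\beta$.* Fix a set $A$ of size $n$, signs $a,b\in\{\pm1\}^A$, and integers $1\le\delta_i\le d$ for $i\in A$. There are at most $(4Nd)^n\le N^{3n}$ choices. On the event that $d_i=\delta_i$ for all $i\in A$, use

$$E_{ik}=-\frac{\rho a_ib_k}{\sqrt{d\,\delta_i}}$$

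on edges within $A$, and zero elsewhere. Now $e_i^2\le\rho^2/d$, so $E$ is admissible. The formula again involves only fixed parameters, so Lemma 7 applies. Except with probability $\sum_{n\ge1}N^{-n}=o(1)$, all applicable moves have $\log J\le4n\log N$.

Choose $A,a,b$ attaining $\beta$, and take $\delta_i=d_i$. Multiplying (11) by $d/n$ gives

$$\rho\beta\le\frac{4d\log N}m+18(1+\gamma)\rho^2+16\ell\beta\rho^2 .$$

Since $d\log N\le m$ and $\gamma\le C\ell$, we obtain $\beta\le C\ell$. ∎

### C.4. Shifting every entry read

Let $\mathcal H$ be the set of heavy vertices. Because the $v_i$ are well spread and $|\mathcal H|\le d$, the robust null space property (Foucart and Rauhut, 2013, Theorem 6.13) gives

$$\sum_{i\in\mathcal H}x_i\le\sum_{i\notin\mathcal H}|x_i|+C\sqrt d\,\Big\|\sum_ix_iv_i\Big\|\qquad\text{for all }x\in\mathbb R^N .$$

The right side is the support function of the compact convex set

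$$\big\{z+(\langle v_i,w\rangle)_i:\ z_{\mathcal H}=0,\ \|z\|_\infty\le1,\ \|w\|\le C\sqrt d\big\}.$$

This set therefore contains the indicator of $\mathcal H$. For each graph we may thus fix $w$ with $\|w\|^2\le Cd$ such that $p_i=\langle v_i,w\rangle$ equals one on $\mathcal H$ and lies in $[-1,1]$ everywhere.

Define maps $T_\pm$ as follows. First add $\pm\theta ww^T$ to $Z$. This changes the bracket in (9) by $\pm\theta p_ip_k$, which is exactly $\pm\theta$ between heavy vertices. Assign every other edge of $G(\omega)$ to its light endpoint $i$ of smallest index, and apply the move with $E_{ik}=\pm\theta(1-p_ip_k)$. Then $e_i\le2\theta\sqrt{d_i}$, and

$$\|E\|_F^2\le4\theta^2q,\qquad\Big(\max_ie_i\Big)\sum_ie_i\sqrt{d_i/d}\le8\theta^2q .$$

Our assumption on $q$ makes $E$ admissible.

On the event $\Omega$ of Lemma 9, the bracket in (9) changes by exactly $\pm\theta$ on every edge. Consequently,

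$$\mathbf C_0(T_+\omega),\qquad \mathbf C_\theta(\omega),\qquad \mathbf C_{2\theta}(T_-\omega)$$

agree on $G(\omega)$. Let $J_\pm$ be the density ratios. In their product the linear terms cancel, and the translations of $Z$ contribute $\exp(-9m\theta^2\|w\|^4)$. Lemmas 8 and 9 give, on $\Omega$,

$$\log(J_+J_-)\ge-Cm\theta^2(d^2+\ell^2q)\ge-C\theta^2q^{3/2}\ell^3\ge-1/100, \tag{13}$$

provided $c$ is small enough.

Put $\eta=\mathbb E[1_\Omega\min(J_+,J_-)]$. Apply Lemma 7 to $T_+$ on the part of $\Omega$ where the midpoint run rejects, and to $T_-$ on the part where it accepts. This shows that the left side of (10) is at least $\eta$.

Lemma 7 also gives $\mathbb E[1_\Omega\max(J_+,J_-)]\le2-\eta$. By Cauchy–Schwarz and (13), for large $N$,

$$\eta(2-\eta)\ge\Big(\mathbb E\big[1_\Omega\sqrt{J_+J_-}\big]\Big)^2\ge e^{-1/100}\Pr(\Omega)^2\ge0.96 .$$

Thus $\eta\ge0.8$, contradicting (10). ∎

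## Appendix D. Proof of Theorem 2

**Part (a).** Apply Theorem 4 to the matrix (2). By Chebyshev's inequality, with probability at least $3/4$,

$$|\hat s-s|\le\frac{CW^2\sqrt{\log q}}{q^{3/4}}+C\log q\sqrt{\frac{sW^2}q}\le\frac s4+\frac{C'U\sqrt{\log q}}{q^{3/4}} .$$

The second step uses the arithmetic–geometric mean inequality and $W^2\le U$, with $C'$ another absolute constant. Take $q$ to be the first power of four above a sufficiently large multiple of $\kappa^{4/3}\log\kappa$. The last term is then at most $\epsilon/5$. The median of $O(\log(1/\delta))$ independent estimates is within $s/4+\epsilon/5$ of $s$ with probability at least $1-\delta$. Accept if this median is at most $\epsilon/2$.

Suppose the median has this accuracy. If $\mathrm{KL}\ge\epsilon$, then $s\ge\epsilon$ and the median is at least $0.55\epsilon$. If $\mathrm{KL}\le\epsilon/10$, then (3) forces $s<1/4$, so $s\le2\,\mathrm{KL}\le\epsilon/5$ and the median is at most $0.45\epsilon$.

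The number of evaluations follows from Theorem 4. Low-rank factorizations of $\mathbf Q$ and $\mathbf H$, together with $\boldsymbol\alpha$ and the diagonal of $\mathbf S$, take $O(NM^2)$ operations. Each further entry takes $O(M)$.

**Part (b).** Let $\mathbf C$ be the Gram matrix of unit vectors $\xi_1,\dots,\xi_N\in\mathbb R^N$. Define $\tau$ by $1-e^{-\tau}=t/N$, and set

$$y_i=(-1)^i,\qquad\mathbf x_i=\sqrt\tau\,y_i\xi_i,\qquad k(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2/2}.$$

Place the inducing point at the origin. Then $\mathbf Q=e^{-\tau}\mathbf 1\mathbf 1^T$, the residual trace is $t$, and $\boldsymbol\alpha=\mathbf y$ because $\mathbf y\perp\mathbf 1$. The information initially given to the certifier does not depend on $\mathbf C$. Each further entry $e^{-\tau}\exp(\tau y_iy_jC_{ij})$ is determined by one entry of $\mathbf C$.

Expanding the exponential gives

$$\mathbf R=\tau e^{-\tau}(\mathbf y\mathbf y^T\circ\mathbf C)+\mathbf R',\qquad\mathbf R'\succeq0 .$$

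Since $(t/N)(1-t/N)\le\tau e^{-\tau}\le t/N$, we have $\operatorname{tr}\mathbf R'\le t^2/N$. Hence $\psi=\mathbf y^T\mathbf R\mathbf y$ satisfies

$$\frac t{2N}\mathbf 1^T\mathbf C\mathbf 1\le\psi\le\frac tN\mathbf 1^T\mathbf C\mathbf 1+t^2 .$$

If $\mathbf 1^T\mathbf C\mathbf 1\le3N$, then (3) and (5) give

$$\mathrm{KL}\le\tfrac12\big(\psi+t+t^2/2\big)\le3t\le\epsilon/10 .$$

Put $\kappa'=Nt/(8\epsilon)$, which lies in $[8,N/4]$. If $\mathbf 1^T\mathbf C\mathbf 1\ge N^2/\kappa'$, then

$$\mathrm{KL}\ge\frac{\psi}{2(1+t)}\ge\frac{Nt}{8\kappa'}=\epsilon .$$

A certifier therefore solves the problem of Theorem 5 with parameter $\kappa'$, and both lower bounds follow. ∎
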